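# On synthesizing control policies from example datasets under any f-divergence, with sharp memory bounds for the total variation and Jensen–Shannon costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the design of a policy that obeys moment constraints on the input and brings the closed-loop trajectory distribution close to that of an example dataset. The horizon $n$ is finite, and the densities of the system and of the examples are given. Gagliardi and Russo solved this problem for the Kullback–Leibler divergence and raised the question of other divergences.

For every f-divergence, we give a backward recursion for the optimal cost over all history-dependent policies. It suffices to feed back the state and one additional real number. The optimum is attained if the input sets are finite, or if the generator is superlinear and the constraint sets are closed.

We then replace that number by a memory with $m$ states. Consider any bounded f-divergence outside the Hellinger family that satisfies a summability condition, such as total variation or Jensen–Shannon. For all $n\ge2$ and $m\ge1$, the worst-case loss of the best such controller is of exact order $\min\{1,n/m^2\}$. The constraints hold exactly, and the constants depend only on the divergence.

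## 1 Introduction

One way to specify a control task is to supply example trajectories and ask the closed loop to reproduce their statistics. Gagliardi and Russo (2022) treat the case in which the plant has actuation constraints and may differ from the system that produced the examples. They measure the mismatch by the Kullback–Leibler (KL) divergence, and their Theorem 1 expresses the optimal Markov policy through a backward recursion. Their conclusions ask whether other divergences can be handled.

There is a practical reason to ask. The KL cost is infinite as soon as the closed loop does, with positive probability, something the examples never do. The constraints may force this to happen. The total variation and Jensen–Shannon divergences remain informative in that situation. However, they have no chain rule, and Markov policies can be suboptimal for them. One must therefore find out what the controller has to remember, and how accurately. Two lines of earlier work bear on this.

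**Probabilistic design.** The KL formulation goes back to Kárný (1996); see Garrabé and Russo (2022) for a survey. The closest extensions concern power divergences without moment constraints. Ito and Kashima (2024) solve Rényi control as inference by a soft Bellman equation. Kungurtsev and Russo (2026) propose an iteration for the Tsallis divergence, leaving open its convergence and the existence of a solution (their Remark 3.5). Other f-divergences are used in imitation learning and policy improvement (Ho and Ermon, 2016; Belousov and Peters, 2018; Ke et al., 2020), mostly on state–input marginals or over parametrized policies. Static problems with moment constraints are treated by Csiszár and Matúš (2012). Enlarging the state to handle a non-additive cost is a standard device (Bäuerle and Rieder, 2014), which we apply to the likelihood ratio.

**Finite memory.** Feng et al. (2024) compress likelihood ratios in order to evaluate the total variation distance between uncontrolled Markov chains. Splitting a likelihood ratio between two grid points is the channel upgrading of Tal and Vardy (2013); see also Doroshenko et al. (2022). Our controller uses this operation. Inverse-square errors for a single approximation step appear in Rote (1992) and Kartowsky and Tal (2019). Memory lower bounds for sums and means of data streams are given by Braverman et al. (2020, 2021) and Wu et al. (2026). Yang et al. (2016) study the distortion accumulated when a Gaussian sum is repeatedly compressed. We need a bound in probability that holds at every accuracy, and we prove one in Lemma 3.

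### Contributions of this paper

- **Every f-divergence** (Theorem 1). We obtain the optimal cost over history-dependent policies under moment constraints, the form of the policy, and sufficient conditions for existence. The recursion of Gagliardi and Russo is the KL case. As a by-product, the unconstrained Tsallis problem has a solution for every positive index.
- **A finite-memory controller** (Theorem 2). For bounded divergences satisfying Assumption 1, we construct an $m$-state controller that meets the constraints and loses $O(n/m^2)$. The bound is independent of the state and input dimensions and needs no smoothness of the dynamics.
- **A matching lower bound** (Theorem 2). For every bounded divergence outside the Hellinger family and every $n\ge2$, a loss of order $\min\{1,n/m^2\}$ is unavoidable in the worst case. This holds even for randomized, time-varying memory updates.

Theorem 2 is the main new result; we know of no earlier memory bound for this control problem. Sections 2 and 3 set up the problem and Section 4 contains the results. Sections 5 and 6 give an algorithm and an example, and Section 7 concludes. The lemmas are proved in the appendix.

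## 2 Mathematical Preliminaries

Every space is a Borel space with a $\sigma$-finite reference measure, which is the counting measure on finite sets. A *pdf* is a probability density for that measure. We regard pdfs as points of $L^1$ and fix a jointly Borel version of $(r,u)\mapsto r(u)$. Problem data are Borel, policies are universally measurable, and $0\cdot\infty=0$. We use two published results.

**Property 1** (Bertsekas and Shreve, 1978, Lemma 7.30 and Propositions 7.47, 7.48, 7.50). *Nonnegative lower semianalytic functions are universally measurable. They remain lower semianalytic under Borel substitution, integration in one variable, and minimization over the nonempty sections of a Borel set. In the last case there is, for each $\varepsilon>0$, a universally measurable $\varepsilon$-optimal selector that is exact wherever the infimum is attained.*

**Property 2** (Rudelson and Vershynin, 2015, Theorem 1.2). *The sum of $K$ independent real random variables with pdfs bounded by $D$ has a pdf bounded by $D\sqrt{2/K}$.*

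### 2.1 The f-divergences

Let $\phi:(0,\infty)\to[0,\infty)$ be convex with $\phi(1)=0$. Nonnegativity is no restriction, since adding $c(t-1)$ to $\phi$ leaves the divergence unchanged. Put $\phi(0)=\lim_{t\downarrow0}\phi(t)$ and $\phi_\infty=\lim_{t\to\infty}\phi(t)/t$.

**Definition 1.** For $a,b\ge0$, let $\Phi(a,b)=b\,\phi(a/b)$ if $b>0$, and $\Phi(a,0)=a\phi_\infty$. The divergence generated by $\phi$ is $\mathcal D_\phi(f\|g)=\int\Phi(f,g)$.

The function $\Phi$ is lower semicontinuous (lsc) and *sublinear*, that is, positively homogeneous and subadditive. It is thus a supremum of linear functions, so for pdfs $f,g$,
$$\int\Phi(af,bg)\ge\Phi(a,b).\tag{1}$$
The KL divergence has $\phi(t)=t\ln t-t+1$. The power (Tsallis) divergences have, up to a factor,
$$\phi_\alpha(t)=\operatorname{sgn}(\alpha-1)\,(t^\alpha-\alpha t+\alpha-1),\qquad\alpha>0,\ \alpha\ne1.$$
The *Hellinger family* consists of the generators $c\phi_\alpha$ with $c\ge0$ and $0<\alpha<1$.

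The divergence is *bounded* if $\phi(0)+\phi_\infty<\infty$. In that case define
$$\Psi(a,b)=a\phi_\infty+b\phi(0)-\Phi(a,b).$$
This function is nonnegative, concave, homogeneous, nondecreasing in each argument and zero on the axes. Also $\mathcal D_\phi\le\Psi(1,1)$. The following condition is used only for the upper bound on the memory.

**Assumption 1.** The divergence is bounded and
$$R_\phi:=\sum_{j\ge1}\Big(\sqrt{\Psi(2^{-j},1)}+\sqrt{\Psi(1,2^{-j})}\Big)<\infty.$$

It holds for total variation, where $\Psi=\min\{a,b\}$. It also holds for Jensen–Shannon, where $2\Psi=a\ln(1+b/a)+b\ln(1+a/b)$.

## 3 Formulation of the Control Problem

Let $x_k\in\mathcal X_k$ and $u_k\in\mathcal U_k$ be the state and the input, and let $\Delta^k=(x_0,u_1,x_1,\dots,u_k,x_k)$. The plant has initial pdf $f_0$ and transition pdfs $f_X^k(x_k|x_{k-1},u_k)$. The examples are described by $g_0$, $g_U^k(u_k|x_{k-1})$ and $g_X^k(x_k|x_{k-1},u_k)$. Under a policy $\pi_k(u_k|\Delta^{k-1})$, the two pdfs of $\Delta^k$ are
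$$f^k=f_0\prod_{i=1}^k\pi_if_X^i,\qquad g^k=g_0\prod_{i=1}^kg_U^ig_X^i.$$
Neither is assumed absolutely continuous with respect to the other.

### 3.1 The control problem

Fix finite index sets $\mathcal E^k$ and $\mathcal I^k$. Let $\mathcal C_k(x)$ be the set of pdfs $r$ on $\mathcal U_k$ under which the functions $h_j^k(x,\cdot)$ are integrable and
$$\mathbb E_r[h_j^k(x,U)]=H_j^k(x)\ \ (j\in\mathcal E^k),\qquad\mathbb E_r[h_j^k(x,U)]\le H_j^k(x)\ \ (j\in\mathcal I^k).\tag{2}$$
Normalization is included as the equality with $h_0^k=H_0^k=1$. These sets are convex and have a Borel graph. We assume throughout that they are nonempty. A policy is *admissible* if $\pi_k(\cdot|\Delta^{k-1})\in\mathcal C_k(x_{k-1})$ for all $k$ and all histories.

**Problem 1.** Find $J^*=\inf\mathcal D_\phi(f^n\|g^n)$ over admissible policies, together with policies that attain or approach it.

Gagliardi and Russo consider the KL case with Markov policies. We shall also consider a class between Markov and general policies.

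**Definition 2.** An *$m$-state controller* has a memory $s_k\in\{1,\dots,m\}$ and draws
$$s_0\sim\kappa_0(\cdot|x_0),\qquad u_k\sim\pi_k(\cdot|x_{k-1},s_{k-1})\in\mathcal C_k(x_{k-1}),\qquad s_k\sim\kappa_k(\cdot|x_{k-1},s_{k-1},u_k,x_k).$$
Its cost is $\mathcal D_\phi(f^n\|g^n)$, where $f^n$ is the marginal pdf of $\Delta^n$. The infimum of this cost is denoted by $J_m$.

The case $m=1$ gives the Markov policies. Averaging $\pi_k$ over the conditional law of $s_{k-1}$ given $\Delta^{k-1}$ produces an admissible policy with the same $f^n$. Hence $J_m\ge J^*$.

**Problem 2.** For a bounded divergence, determine $\Gamma_\phi(n,m)=\sup(J_m-J^*)$. The supremum is over all instances of Problem 1 with horizon $n$.

## 4 Technical Results

We solve Problem 1 in Theorem 1 and Problem 2 in Theorem 2. The first theorem uses a multiplier rule of a standard kind (cf. Csiszár and Matúš, 2012). In its statement we drop $k$ and $x$ from (2).

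**Lemma 1.** *Let $q(u,t)\in[0,\infty]$ be universally measurable and convex in $t\ge0$. Consider minimizing $\int q(u,r(u))\,du$ over $r\in\mathcal C$.*

**(R1)** *A pdf $r\in\mathcal C$ is a minimizer if there is a vector $\lambda$ such that $\lambda_j\ge0$ and $\lambda_j(\mathbb E_rh_j-H_j)=0$ for $j\in\mathcal I$, and*
$$r(u)\in\arg\min_{t\ge0}\{q(u,t)+t\langle\lambda,h(u)\rangle\}\quad\text{for a.e. }u.\tag{3}$$

**(R2)** *Let $\mathcal H$ be the set of vectors $\int hz+s$, where $z\ge0$, $\int|h|z<\infty$, $\int q(u,z(u))\,du<\infty$, $s_j=0$ on $\mathcal E$ and $s_j\ge0$ on $\mathcal I$. If $H$ is in the relative interior of $\mathcal H$, then every minimizer admits such a $\lambda$.*

*Proof:* See the appendix. □

For $a,b\ge0$, set $V_n(x;a,b)=\Phi(a,b)$. For $k=n,\dots,1$, define
$$\begin{aligned}
Q_k(x,u;a,b)&=\int V_k\big(x';\,af_X^k(x'|x,u),\,bg_X^k(x'|x,u)\big)\,dx',\\
V_{k-1}(x;a,b)&=\inf_{r\in\mathcal C_k(x)}\int Q_k\big(x,u;\,ar(u),\,bg_U^k(u|x)\big)\,du.
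\end{aligned}\tag{4}$$
These functions are homogeneous in $(a,b)$, so only the values at $(a,b)=(p,1-p)$ with $p\in[0,1]$ are needed. The number to be remembered is
$$p_0=\frac{f_0}{f_0+g_0},\qquad p_k=\frac{p_{k-1}\pi_kf_X^k}{p_{k-1}\pi_kf_X^k+(1-p_{k-1})g_U^kg_X^k}.\tag{5}$$
Here the pdfs are evaluated along the observed trajectory, and $0/0=1/2$. Thus $p_k=f^k/(f^k+g^k)$ whenever $f^k+g^k>0$. This is the posterior probability, under equal priors, that the trajectory came from the closed loop rather than from the examples.

**Theorem 1.** *Consider Problem 1 with any generator $\phi$.*

**(R1)** *The functions $V_k$ and $Q_k$ are sublinear in $(a,b)$ and at least $\Phi$. In particular, each minimization in (4) is convex. Moreover,*
$$J^*=\int V_0\big(x;f_0(x),g_0(x)\big)\,dx.\tag{6}$$
*For every $\varepsilon>0$, some admissible policy of the form $\pi_k(\cdot|x_{k-1},p_{k-1})$ has cost at most $J^*+\varepsilon$. If the infima in (4) are attained, a policy of this form is optimal.*

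**(R2)** *The infima are attained if either (a) every $\mathcal U_k$ is finite, or (b) $\phi_\infty=\infty$ and every $\mathcal C_k(x)$ is closed in $L^1$.*

**(R3)** *An admissible policy of the above form is optimal if, for all $k,x,p$ and almost every $u$,*
$$\pi_k(u|x,p)\in\arg\min_{t\ge0}\Big\{Q_k\big(x,u;pt,(1-p)g_U^k(u|x)\big)+t\langle\lambda^k(x,p),h^k(x,u)\rangle\Big\},\tag{7}$$
*with multipliers satisfying the sign and slackness conditions of Lemma 1. Under the relative interior condition of that lemma, every minimizer in (4) has this form.*

**Remark 1.** By Fatou's lemma, $\mathcal C_k(x)$ is closed if $h_j^k(x,\cdot)$ is bounded for the equalities and bounded below for the inequalities. Some hypothesis is needed for existence, even in the KL case. Take $g(u)=e^{-|u|}/2$ and the constraint $\mathbb E_r[U^2]=8$. For large $d$, the pdf $(1-6d^{-2})g+6d^{-2}g(\cdot-d)$ is feasible and has KL divergence at most $6/d$ from $g$. The infimum is therefore zero, and it is not attained.

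*Proof of Theorem 1:* We establish the properties of the recursion (Step 1), identify the optimal cost (Step 2), and prove attainment (Step 3).

**Step 1.** By backward induction and Property 1, $V_k$ and $Q_k$ are lower semianalytic. So is the second integral in (4), as a function of $(x,a,b,r)$. By (1), $V_k\ge\Phi$ implies $Q_k\ge\Phi$ and then $V_{k-1}\ge\Phi$.

Sublinearity passes from $V_k$ to $Q_k$ by integration. Given $(a_i,b_i)$ and $r_i\in\mathcal C_k(x)$ for $i=1,2$, convexity gives $r\in\mathcal C_k(x)$ with $(a_1+a_2)r=a_1r_1+a_2r_2$. Using this $r$ in (4) shows that $V_{k-1}$ is subadditive.

**Step 2.** For an admissible policy, put $I_k=\int V_k(x_k;f^k,g^k)\,d\Delta^k$. Then $I_n$ is its cost and $I_0$ is the right side of (6). By Tonelli's theorem,
$$I_k=\iint Q_k\big(x_{k-1},u_k;f^{k-1}\pi_k,\,g^{k-1}g_U^k\big)\,du_k\,d\Delta^{k-1}\ge I_{k-1}.\tag{8}$$
Hence $J^*\ge I_0$.

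By Property 1, choose $\pi_k^\varepsilon(\cdot|x,p)$ to be $\varepsilon$-optimal in (4) at $(a,b)=(p,1-p)$. Run this policy with (5). Homogeneity gives
$$I_k\le I_{k-1}+\varepsilon\int(f^{k-1}+g^{k-1})=I_{k-1}+2\varepsilon.\tag{9}$$
Its cost is thus at most $I_0+2n\varepsilon$, and equals $I_0$ if the selectors are exact. This proves (R1). Lemma 1 then gives (R3).

**Step 3.** We prove attainment together with the lower semicontinuity of $V_k(x;\cdot,\cdot)$, by backward induction. Suppose $V_k$ has the latter property, and fix $x$. By Fatou's lemma, $Q_k(x,u;\cdot,\cdot)$ is lsc. Passing to a.e. convergent subsequences and using Fatou's lemma again, the convex functional
$$F(z,b)=\int Q_k\big(x,u;z(u),bg_U^k(u|x)\big)\,du$$
is lsc on $L^1_+\times[0,\infty)$. It is therefore weakly lsc.

Let $(a_i,b_i)\to(a,b)$ and $V_{k-1}(x;a_i,b_i)\to v<\infty$. Choose $z_i=a_ir_i$ with $r_i\in\mathcal C_k(x)$ and $F(z_i,b_i)\to v$. In case (a), $(z_i)$ has a convergent subsequence. In case (b), for every $T>0$ there is $c_T$ with $\Phi(a',b')\ge Ta'-c_Tb'$ for all $a',b'\ge0$. Since $Q_k\ge\Phi$, every measurable set $E$ satisfies
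$$T\int_Ez_i\le F(z_i,b_i)+c_Tb_i\int_Eg_U^k.$$
The Dunford–Pettis theorem then gives a weakly convergent subsequence.

In both cases $\mathcal C_k(x)$ is closed and convex, so the limit is $ar$ for some $r\in\mathcal C_k(x)$. (If $a=0$, the limit is zero and any $r$ will do.) Hence $V_{k-1}(x;a,b)\le F(ar,b)\le v$, which is lower semicontinuity. Constant sequences give attainment when the infimum is finite. Otherwise every $r$ attains it. □

For the KL and power divergences the variable $p$ drops out.

**Corollary 1.** *(i) For the KL divergence, $V_k=\Phi+a\,c_k(x)$, where $c_n=0$ and*
$$\omega_k=\mathcal D_{\rm KL}(f_X^k\|g_X^k)+\mathbb E_{f_X^k}[c_k],\qquad c_{k-1}(x)=\inf_{r\in\mathcal C_k(x)}\big\{\mathcal D_{\rm KL}(r\|g_U^k)+\mathbb E_r[\omega_k]\big\}.$$

*(ii) For $\phi_\alpha$, $V_k=\operatorname{sgn}(\alpha-1)\big(a^\alpha b^{1-\alpha}z_k(x)-\alpha a-(1-\alpha)b\big)$, where $z_n=1$ and*
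$$\omega_k=\int(f_X^k)^\alpha(g_X^k)^{1-\alpha}z_k,\qquad z_{k-1}(x)=\operatorname*{opt}_{r\in\mathcal C_k(x)}\int r^\alpha(g_U^k)^{1-\alpha}\omega_k.$$
*Here "opt" is an infimum for $\alpha>1$ and a supremum for $\alpha<1$. Without constraints, the Markov policy $\pi_k\propto g_U^k\,\omega_k^{1/(1-\alpha)}$ is optimal; it is chosen arbitrarily where its normalizer vanishes.*

*Proof:* For (i), substitute the identity $\int\Phi(af,bg)=\Phi(a,b)+a\mathcal D_{\rm KL}(f\|g)$ into (4). For (ii), use that $a^\alpha b^{1-\alpha}$ is multiplicative. By induction, $\omega_k\ge1$ if $\alpha>1$ and $\omega_k\le1$ if $\alpha<1$, so the normalizer is at most one. If it is positive, Hölder's inequality identifies the optimizer. If it is zero, all $r$ give the same value. □

**Remark 2.** In case (i), after rescaling the multipliers, (7) reads $\pi_k\propto g_U^k\exp(-\omega_k-\langle\lambda,h^k\rangle)$. This is the policy of Gagliardi and Russo (2022, Theorem 1), with $c_k=-\ln\hat\gamma$. Case (ii) is the counterpart of the recursion of Ito and Kashima (2024). It supplies the existence statement left open by Kungurtsev and Russo (2026).

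We turn to Problem 2, which requires one lemma for each bound.

**Lemma 2.** *Let Assumption 1 hold with $R_\phi>0$, and let $m\ge4$. Suppose $v$ is convex on $[0,1]$ and*
$$\Phi(p,1-p)\le v(p)\le p\phi_\infty+(1-p)\phi(0).$$
*Then there is a grid of at most $m$ rational nodes, including $0$ and $1$, whose piecewise linear interpolant exceeds $v$ by at most $\eta_m:=257R_\phi^2/m^2$.*

**Lemma 3.** *Let $Z_1,\dots,Z_N$ be independent standard Gaussians with sum $S$. Let $M_0$ be constant, and draw $M_t\in\{1,\dots,m\}$ from an arbitrary kernel depending on $(t,M_{t-1},Z_t)$. Then every function $\hat S$ of $M_N$ satisfies*
$$\mathbb P\big(|S-\hat S|\ge c_*\min\{\sqrt N,\,N/m\}\big)\ge c_*,\qquad c_*=10^{-10}.$$

*Proofs:* See the appendix. □

**Theorem 2.** *Let $\mathcal D_\phi$ be bounded.*

**(R1)** *Under Assumption 1, for all $n,m\ge1$,*
$$\Gamma_\phi(n,m)\le520\,R_\phi^2\min\{1,n/m^2\}.$$

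**(R2)** *If $\phi$ is in the Hellinger family, then $\Gamma_\phi\equiv0$. Otherwise there is $c_\phi>0$ such that, for all $n\ge2$ and $m\ge1$,*
$$\Gamma_\phi(n,m)\ge c_\phi\min\{1,n/m^2\}.$$

**Remark 3.** When both bounds apply and $\varepsilon<c_\phi$, guaranteeing a loss of at most $\varepsilon$ takes $\Theta(\sqrt{n/\varepsilon})$ memory states. Equivalently, it takes $\frac12\log_2(n/\varepsilon)+O(1)$ bits. The instances in (R2) have a single decision among three inputs. Their number of inequality constraints depends on $n$ and $m$.

*Proof of Theorem 2:* Steps 1 and 2 construct and analyze a controller. Steps 3 and 4 build a decision whose optimal randomization varies with the likelihood ratio. Step 5 places that decision after a Gaussian data stream and applies Lemma 3.

**Step 1.** Every cost is at most $\Psi(1,1)=2\Psi(\frac12,\frac12)\le R_\phi^2/2$. This proves (R1) if $m\le3$, $n\ge m^2$ or $R_\phi=0$, so we exclude these cases.

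Induction in (4) gives $V_k\le a\phi_\infty+b\phi(0)$. Thus Lemma 2 applies to $p\mapsto V_k(x;p,1-p)$. For each $(k,x)$, take the first suitable grid $\{q_s\}$ in a fixed enumeration of the rational grids. Suitability need only be checked at rational $p$, so this choice is universally measurable in $x$.

Let $w_s(p)$ be the linear interpolation weights. They form a probability vector, and
$$\sum_sw_s(p)q_s=p,\qquad\sum_sw_s(p)V_k(x;q_s,1-q_s)\le V_k(x;p,1-p)+\eta_m.\tag{10}$$
Define two further probability vectors by
$$\kappa(s|p)=\frac{w_s(p)\,q_s}{p},\qquad\kappa'(s|p)=\frac{w_s(p)(1-q_s)}{1-p},\tag{11}$$
using $w_s(p)$ instead when the denominator is zero.

The controller draws $s_k\sim\kappa(\cdot|p_k)$ on the grid for $(k,x_k)$ and sets $\hat p_k=q_{s_k}$. It then samples $u_{k+1}$ from $\pi^\varepsilon_{k+1}(\cdot|x_k,\hat p_k)$. Finally it computes $p_{k+1}$ from (5), with $\hat p_k$ in place of $p_k$. Since $(x_k,s_k)$ determines $\hat p_k$, this is an $m$-state controller.

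**Step 2.** Let $A_k$ be the closed-loop pdf of $(\Delta^k,s_0,\dots,s_k)$. Let $B_k$ be the pdf of the same variables when $\Delta^k\sim g^k$ and the memory is generated by the same rules, with $\kappa'$ in place of $\kappa$. Write $A_k^-,B_k^-$ for these pdfs before $s_k$ is drawn. Induction using (5) and (11) gives
$$(A_k^-,B_k^-)=(A_k^-+B_k^-)\,(p_k,1-p_k),$$
$$(A_k,B_k)=(A_k^-+B_k^-)\,w_{s_k}(p_k)\,(\hat p_k,1-\hat p_k).$$
Let integrals include the sums over memory values. By (10), and by the computation in (8)–(9), for $0\le k<n$,
$$\int V_k(x_k;A_k,B_k)\le\int V_k(x_k;A_k^-,B_k^-)+2\eta_m,$$
$$\int V_{k+1}(x_{k+1};A_{k+1}^-,B_{k+1}^-)\le\int V_k(x_k;A_k,B_k)+2\varepsilon.$$
Summing $A_n^-$ and $B_n^-$ over the memory gives $f^n$ and $g^n$. Subadditivity of $\Phi$ and (6) therefore yield
$$\mathcal D_\phi(f^n\|g^n)\le\int\Phi(A_n^-,B_n^-)\le J^*+2n(\eta_m+\varepsilon).$$
Taking $\varepsilon=R_\phi^2/m^2$ proves (R1).

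**Step 3.** Suppose first that $\phi$ is in the Hellinger family. By Corollary 1(ii), a selector that is $\varepsilon$-optimal at $p=\frac12$ is $2\varepsilon$-optimal at every $p$. Then (9) gives $J_1=J^*$.

From now on $\phi$ is outside that family. With $Z$ standard Gaussian, put
$$\psi(t)=\Psi(t,1),\qquad\chi(t)=\mathbb E\,\psi(te^{Z-1/2}).$$
The function $\psi$ is concave, nondecreasing and nonconstant, with $\psi(0+)=0$ and $\psi(t)/t\to0$ as $t\to\infty$. Hence $\chi$ is concave and strictly increasing, with $\chi(0+)=0$. The map $y\mapsto\chi(e^y)$ is a Gaussian convolution of a function of at most exponential growth, so it is real analytic. In particular, $\chi$ is smooth and $\chi'>0$.

We claim that $t\chi''(t)/\chi'(t)$ is not constant on $(0,1]$. Otherwise $\chi(t)=Ct^\alpha$ on that interval for some $\alpha>0$, and hence everywhere by analyticity. Gaussian convolution is injective on continuous functions of exponential growth, by uniqueness of the two-sided Laplace transform. So $\psi(t)=C't^\alpha$, and $\psi(t)/t\to0$ forces $\alpha<1$. As $\phi$ has its minimum zero at $t=1$, we get $\phi=C'\phi_\alpha$, a contradiction.

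We can therefore fix $\theta\in(0,1)$ with
$$\frac{\theta\chi''(\theta)}{\chi'(\theta)}\ne\frac{\chi''(1)}{\chi'(1)}.\tag{12}$$

**Step 4.** For $y\in\mathbb R$ and $r=(r_1,r_2)$ with positive entries, define
$$\mathcal L(y,r)=e^y\phi_\infty+\phi(0)-\tfrac13\chi(3e^yr_1)-\tfrac13\chi(3\theta e^yr_2).$$
This function is convex in $r$, and
$$G(y,r):=-\nabla_r\mathcal L=e^y\big(\chi'(3e^yr_1),\ \theta\chi'(3\theta e^yr_2)\big).$$
Let $\Theta(y,r)\in(0,\pi/2)$ be the polar angle of $G$, and let $r^0=(\frac13,\frac13)$. By (12), $\partial_y\Theta(0,r^0)\ne0$. Choose $d,\mu,\Lambda>0$ and a closed disc $\mathcal B$, with center $r^0$ and radius $\rho\in(0,0.1]$, such that
$$|\partial_y\Theta|\ge\mu,\qquad|\nabla_r\Theta|\le\Lambda\qquad\text{on }[-d,d]\times\mathcal B.$$

For $y\in\mathbb R$, let $r^*(y)$ minimize $\mathcal L(y,\cdot)$ over $\mathcal B$, and put $G^*=G(y,r^*(y))$. First-order optimality gives $r^*=r^0+\rho\,G^*/|G^*|$. Expanding $|r-r^0|^2\le\rho^2$ around $r^*$, we obtain
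$$\langle G^*,r^*-r\rangle\ge\frac{|G^*|}{2\rho}|r-r^*|^2\qquad(r\in\mathcal B).$$
By convexity, $\mathcal L(y,\cdot)$ lies above its tangent plane at $r^*$. Thus every random point $\mathbf r$ of $\mathcal B$ satisfies
$$\mathcal L(y,\mathbb E\mathbf r)-\mathcal L(y,r^*)\ge\frac{|G^*|}{2\rho}\,\mathbb E|\mathbf r-r^*|^2.\tag{13}$$
The expectation on the right is outside the square, so a controller cannot cancel its errors by randomizing. Inequality (13) also shows that $r^*(y)$ is unique, and hence continuous in $y$.

For $y,y'\in[-d,d]$, the angles of $r^*(y)-r^0$ and $r^*(y')-r^0$ differ by at most $(2/\rho)|r^*(y)-r^*(y')|$. Therefore
$$\mu|y-y'|\le|\Theta(y,r^*(y))-\Theta(y',r^*(y))|\le(2/\rho+\Lambda)\,|r^*(y)-r^*(y')|.\tag{14}$$
Given $r\in\mathcal B$, let $\hat y(r)$ minimize $|r-r^*(\cdot)|$ over $[-d,d]$. For $|y|\le d$ we then have $|r^*(\hat y(r))-r^*(y)|\le2|r-r^*(y)|$. Also $|G^*|$ is bounded away from zero on $[-d,d]$. Combining these facts with (13) and (14), there is $c_1>0$, depending only on $\phi$, such that
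$$\mathcal L(y,\mathbb E\mathbf r)-\mathcal L(y,r^*(y))\ge c_1\mathbf 1_{\{|y|\le d\}}\,\mathbb E(\hat y(\mathbf r)-y)^2\tag{15}$$
for all $y\in\mathbb R$ and all finitely valued $\mathbf r\in\mathcal B$.

**Step 5.** Fix $\sigma>0$ so small that $\mathcal N(-\sigma^2/2,\sigma^2)$ has mass at most $c_*/2$ outside $[-d,d]$. Let $N=\lfloor n/2\rfloor\ge n/3$. Consider the following instance, in which all state and input spaces not mentioned are singletons.

- The states $x_{2i-2}=Z_i$, $i=1,\dots,N$, are independent. They have law $\mathcal N(0,1)$ in the examples and $\mathcal N(\sigma/\sqrt N,1)$ in the plant.
- The input $u_{2N}\in\{1,2,3\}$ is uniform in the examples. The probabilities $(r_1,r_2)$ of its first two values must lie in a regular polygon inscribed in $\mathcal B$. Each side of the polygon is an inequality of the form (2).
- The state $x_{2N}\in\mathbb R\cup\{\dagger\}$ has law $\mathcal N(0,1)$ in the examples. In the plant it has law $\theta_u\mathcal N(1,1)+(1-\theta_u)\delta_\dagger$ after input $u$, where $(\theta_1,\theta_2,\theta_3)=(1,\theta,0)$.

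Below, expectations use the example law of $\mathbf Z=(Z_1,\dots,Z_N)$. The log-likelihood ratio of $\mathbf Z$ is $y=\sigma S/\sqrt N-\sigma^2/2$, where $S=\sum_iZ_i$. The integral of $\Psi(af_X^{2N},bg_X^{2N})$ over $x_{2N}$ equals $b\chi(\theta_ua/b)$. Consequently, a policy that uses the probabilities $\bar r(\mathbf Z)$ has cost $\mathbb E\,\mathcal L(y,\bar r(\mathbf Z))$.

Take any $m$-state controller and set $M_i=s_{2i-1}$. The odd-indexed states are constant, so $M_i$ is drawn from a kernel depending only on $(i,M_{i-1},Z_i)$. The input $u_{2N}$ is drawn with probabilities $r(M_N)\in\mathcal B$, which gives $\bar r(\mathbf Z)=\mathbb E[r(M_N)|\mathbf Z]$. Apply (15) conditionally on $\mathbf Z$. Then apply Lemma 3 to $\hat S=\sqrt N\,(\hat y(r(M_N))+\sigma^2/2)/\sigma$. Since $\mathbb P(|y|>d)\le c_*/2$,
$$J_m\ge\mathbb E\,\mathcal L(y,r^*(y))+\tfrac12c_1\sigma^2c_*^3\min\{1,N/m^2\}.\tag{16}$$
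This holds for every inscribed polygon.

A history-dependent policy may use the point of the polygon nearest to $r^*(y)$. We have $0\le\mathcal L\le e^y\phi_\infty+\phi(0)$. By dominated convergence, the cost of this policy tends to $\mathbb E\,\mathcal L(y,r^*(y))$ as the number of sides grows. With enough sides, $J_m-J^*$ is therefore at least half the last term of (16). This proves (R2). □

## 5 An algorithm from Theorems 1 and 2

The construction in the proof gives the following procedure. It requires the functions in (4), which for general spaces must be obtained analytically or approximated. The guarantee refers to the exact functions.

**Algorithm 1.**

*Inputs:* the plant and example pdfs, the constraints (2), a nonzero generator satisfying Assumption 1, and $m\ge4$.

*Output:* an $m$-state controller with cost at most $J^*+520R_\phi^2\,n/m^2$.

*Backward pass.* Set $V_n=\Phi$. For $k=n,\dots,1$:

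1. Compute $Q_k$ and $V_{k-1}$ from (4).
2. For each $x$, choose a grid for $V_{k-1}(x;p,1-p)$ as in Lemma 2.
3. At each node, store a pdf in $\mathcal C_k(x)$ that is $R_\phi^2/m^2$-optimal in (4).

*Online pass.* Compute $p_0$ from (5). For $k=1,\dots,n$:

1. Draw a node $\hat p_{k-1}$ of the grid for $(k-1,x_{k-1})$, with the probabilities $\kappa(\cdot|p_{k-1})$ of (11).
2. Sample $u_k$ from the pdf stored at that node, and observe $x_k$.
3. Compute $p_k$ from (5), with $\hat p_{k-1}$ in place of $p_{k-1}$.

## 6 Numerical example

The following instance, with $n=2$, can be solved by hand.

**Set-up.** The initial state $x_0\in\{0,1\}$ has probabilities $(\frac14,\frac34)$ in the plant and $(\frac34,\frac14)$ in the examples. Both $u_1$ and $x_1$ are constant. The examples choose $u_2\in\{1,2\}$ uniformly, and the final state always records a success. In the plant, input 1 always succeeds and input 2 fails with probability $\frac12$. The constraint is $r=\mathbb P(u_2=1)\le\frac56$.

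Every admissible policy fails with probability at least $\frac1{12}$, so all of them have infinite KL cost.

**Synthesis of the policy.** Total variation equals one minus the overlap $\sum\min\{f^2,g^2\}$. An initial state with masses $(a,b)$ contributes
$$\min\{ar,\,b/2\}+\min\{a(1-r)/2,\,b/2\}$$
to the overlap. When $p_1=\frac14$, this is $(1+r)/8$, with maximum $\frac{11}{48}$ at $r=\frac56$. When $p_1=\frac34$, the maximum is $\frac14$, attained exactly for $r\in[\frac16,\frac23]$. Hence $J^*=J_2=\frac{25}{48}$.

A Markov policy must use the same $r$ in both cases. Its best choice is $r=\frac23$, which gives $J_1=\frac{26}{48}$.

## 7 Conclusions

The constrained design problem of Gagliardi and Russo admits a backward recursion for every f-divergence, once the state is enlarged by one posterior probability. For total variation, Jensen–Shannon and the other non-Hellinger divergences satisfying Assumption 1, a memory with $m$ states costs $\Theta(\min\{1,n/m^2\})$ in the worst case, for $n\ge2$. We have not determined the corresponding rate for unbounded divergences or for a fixed number of constraints. Errors in estimating the pdfs from data are also outside the present analysis.

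## A Appendix: proofs of the technical results

### A.1 Proof of Lemma 1

Let $r'\in\mathcal C$. Integrating (3) and using slackness gives
$$\int q(u,r'(u))\,du+\langle\lambda,\mathbb E_{r'}h\rangle\ge\int q(u,r(u))\,du+\langle\lambda,H\rangle.$$
Since $\langle\lambda,\mathbb E_{r'}h\rangle\le\langle\lambda,H\rangle$, (R1) follows.

For (R2), the optimal value, as a function of the right side of the constraints, is convex and finite on $\mathcal H$. It therefore has a subgradient $-\lambda$ at $H$. If $r$ is a minimizer, then for all $z,s$ as in the statement,
$$\int q(u,z(u))\,du+\Big\langle\lambda,\int hz+s\Big\rangle\ge\int q(u,r(u))\,du+\langle\lambda,H\rangle.$$
Taking $z=r$ and varying $s$ gives the sign and slackness conditions. Taking $s=0$ then shows that $r$ minimizes the integral of the expression in (3).

Suppose (3) fails on a set of positive measure. By convexity in $t$, a single rational $t\ge0$ is strictly better than $r(u)$ on a set of positive measure. Pass to a subset of finite positive measure on which $h$ and $q(\cdot,t)$ are bounded. Replacing $r$ by $t$ there gives an allowed $z$ with a smaller integral, a contradiction. □

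### A.2 Proof of Lemma 2

We subdivide by length and by slope (cf. Rote, 1992), separately on dyadic intervals. The function $w(p)=p\phi_\infty+(1-p)\phi(0)-v(p)$ is concave and satisfies $0\le w(p)\le\Psi(p,1-p)$. In particular, it is continuous on $[0,1]$. Put $\eta=256R_\phi^2/m^2$ and $E_j=\Psi(2^{-j},1)$, so that $w\le E_j$ on $[0,2^{-j}]$.

Let $j_0\ge1$ be the first index with $E_{j_0}\le\eta$. A single chord on $[0,2^{-j_0}]$ has error at most $\eta$.

For $1\le j<j_0$, consider the interval $[2^{-j-1},2^{-j}]$. Concavity gives $-w(p)/(1-p)\le w'_\pm(p)\le w(p)/p$, so the slope drops by at most $2^{j+2}E_j$ on this interval. Let $N_j=\lceil\sqrt{E_j/\eta}\,\rceil\le2\sqrt{E_j/\eta}$. Cut the interval at equally spaced points, and also where the slope crosses equally spaced levels. This gives at most $2N_j$ pieces, each of length at most $2^{-j-1}/N_j$ and with interior slope drop at most $2^{j+2}E_j/N_j$. The chord error on a piece is at most a quarter of the product of these two numbers, hence at most $\eta$.

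Treat $[\frac12,1]$ symmetrically. The number of nodes is at most $3+4R_\phi/\sqrt\eta=3+m/4\le m$. By continuity, the interior nodes can be made rational at an additional error of at most $R_\phi^2/m^2$. □

### A.3 Proof of Lemma 3

Step 1 disposes of a large mean square error. Step 2 shows that otherwise the running estimate is well spread out. Step 3 deduces that many memory transitions reveal little about the new sample. Step 4 adds up the uncertainty they leave.

Let $S_t=Z_1+\dots+Z_t$, $Y_t=\mathbb E[S_t|M_t]$ and $\eta=\mathbb E(S-Y_N)^2/N$. Write $\gamma_\tau$ for the pdf of $\mathcal N(0,\tau)$.

**Step 1.** Suppose $\eta>10^{-4}$, and let $S'$ be a conditionally independent copy of $S$ given $M_N$. If $\mathbb P(|S-\hat S|\ge c_*\sqrt N)<c_*$, then $\mathbb P(|S-S'|\ge2c_*\sqrt N)<2c_*$. Since $\mathbb E(S-S')^4\le48N^2$, the Cauchy–Schwarz inequality gives
$$2\eta N=\mathbb E(S-S')^2\le(4c_*^2+\sqrt{96c_*})N<2\cdot10^{-4}N.$$
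This is a contradiction, so the lemma holds in this case. Assume from now on that $\eta\le10^{-4}$.

**Step 2.** Given $M_{t-1}$, the variables $S_{t-1}$ and $M_t$ are independent. Hence $Y_t=\mathbb E[Y_{t-1}+Z_t|M_t]$. As in Yang et al. (2016), the distortions add up:
$$D_t:=\mathbb E(Y_{t-1}+Z_t-Y_t)^2=\mathbb EY_{t-1}^2+1-\mathbb EY_t^2,\qquad\sum_{t=1}^ND_t=\eta N.$$
For a random variable $X$, let $U_X(y)=\mathbb E(X-y)_+$. The function $e_t=\gamma_1*U_{Y_{t-1}}-U_{Y_t}$ is nonnegative by Jensen's inequality. Its integral is half the difference of the second moments, namely $D_t/2$. The functions $W_t=U_{S_t}-U_{Y_t}$ satisfy $W_0=0$ and $W_t=\gamma_1*W_{t-1}+e_t$.

Let $\xi\sim\mathcal N(0,\frac12)$ be independent of everything else, and let $\rho_t$ be the pdf of $Y_t+\xi$. As $U_X''$ is the law of $X$,
$$\rho_t=\gamma_{t+1/2}-\gamma_{1/2}''*W_t.$$
We claim that, for every $\beta>0$,
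$$\sum_{t=0}^{N-1}\operatorname{Leb}\{y:|\rho_t(y)-\gamma_{t+1/2}(y)|>5\beta\}\le3\eta N/\beta.\tag{17}$$
This is a weak-type estimate in the manner of Calderón and Zygmund. We obtain the decomposition by capping the mass and spreading the surplus, an idea familiar from partial balayage and the divisible sandpile (Levine and Peres, 2009). Starting from $w_0=v_0=0$, set
$$b_t=\min\{\beta,\ \gamma_1*w_{t-1}+e_t\},\qquad w_t=\gamma_1*w_{t-1}+e_t-b_t,\qquad v_t=\gamma_1*v_{t-1}+b_t.$$
Then $W_t=w_t+v_t$, $w_t\ge0$, $0\le b_t\le\beta$ and $\sum_{t\le N}\int b_t\le\eta N/2$.

First consider $w_t$. We have $|\gamma_{1/2}''(y)|/\gamma_1(y)=\sqrt2\,|4y^2-2|e^{-y^2/2}\le4$. So $|\gamma_{1/2}''*w_t|>4\beta$ implies $\gamma_1*w_t>\beta$, and hence $b_{t+1}=\beta$. The sets where this happens have total measure at most $\eta N/(2\beta)$.

Next, $\gamma_{1/2}''*v_t=\sum_{s\le t}\gamma''_{t-s+1/2}*b_s$. At frequency $\zeta$, the absolute values of the Fourier multipliers sum to at most
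$$\sum_{j\ge0}\zeta^2e^{-(j+1/2)\zeta^2/2}=\frac{\zeta^2}{2\sinh(\zeta^2/4)}\le2.$$
Young's inequality in $t$ and Plancherel's theorem give
$$\sum_t\|\gamma_{1/2}''*v_t\|_2^2\le4\sum_t\|b_t\|_2^2\le2\beta\eta N.$$
Thus the sets $\{|\gamma_{1/2}''*v_t|>\beta\}$ have total measure at most $2\eta N/\beta$. This proves (17).

**Step 3.** Take $\beta=1/(50\sqrt N)$, so that the right side of (17) is at most $0.015N^{3/2}$. Call $t$ *regular* if:

- $(N-1)/2\le t\le N-1$;
- its set in (17) has measure at most $\sqrt N/2$;
- $D_{t+1}\le1$.

At least $N/2-0.03N-10^{-4}N\ge N/3$ indices are regular. Fix one of them. On $[-\sqrt N,\sqrt N]$ we have $\gamma_{t+1/2}\ge0.2/\sqrt N$. Therefore $\rho_t\ge0.1/\sqrt N$ on a set of measure at least $\frac32\sqrt N$.

For the states $j$ of positive probability, let $y_j$ be the value of $Y_{t+1}$ on $\{M_{t+1}=j\}$. Put $\nu(y)=\#\{j:|y_j-y|\le25\}$. Since $\int\nu\le50m$, the set $\{\nu>100m/\sqrt N\}$ has measure at most $\sqrt N/2$. It follows that
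$$\mathbb P\big(\nu(Y_t+\xi)\le100m/\sqrt N\big)\ge0.1.$$
We also have $\mathbb E(Y_{t+1}-Y_t)^2\le(1+\sqrt{D_{t+1}})^2\le4$. Chebyshev's inequality gives $\mathbb P(|Y_{t+1}-Y_t|>20)\le0.01$ and $\mathbb P(|\xi|>5)\le0.02$.

The set $\mathcal A=\{j:|y_j-Y_t|\le20\}$ is determined by $M_t$. By the last three bounds, with probability at least $0.07$ it contains $M_{t+1}$ and has at most $100m/\sqrt N$ elements.

Let $P_{t+1}$ be the transition probability $\mathbb P(M_{t+1}=j|M_t=i)$, evaluated at the realized pair $(i,j)$. Put $\delta=\sqrt N/(5000m)$. Conditioning on $M_t$, the probability that the preceding event occurs with $P_{t+1}<\delta$ is at most $100m\delta/\sqrt N=0.02$. Hence $\mathbb P(P_{t+1}\ge\delta)\ge0.05$ for every regular $t$.

**Step 4.** The number $K=\#\{t:P_t\ge\delta\}$ is at most $N$ and has mean at least $N/60$. So $\mathbb P(K\ge N/120)\ge1/120$.

Let $\kappa_t$ be the memory kernels. The joint pdf of the samples and the memory path is $\prod_t\gamma_1(z_t)\kappa_t(i_t|i_{t-1},z_t)$. Given the whole memory path, the $Z_t$ are therefore independent, with pdfs bounded by $1/(\sqrt{2\pi}P_t)$.

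Fix a path with $K\ge N/120$, and apply Property 2 to the $K$ samples with $P_t\ge\delta$. Adding the other samples cannot increase the supremum of the pdf. The conditional pdf of $S$ is thus at most
$$\frac1{\delta\sqrt{\pi K}}\le\frac{35000\,m}{N}.$$
The path determines $\hat S$, so $|S-\hat S|\ge N/(140000\,m)$ with conditional probability at least $\frac12$. The unconditional probability is at least $1/240$, which proves the lemma. □
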